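# LINEAR CONVERGENCE OF ZOUTENDIJK'S PROCEDURE 1 AT SOLUTIONS WHICH ARE NOT VERTICES

Claude

*Autonomous unpublished manuscript*

## Abstract

Pironneau and Polak proved that Zoutendijk's procedure 1, with exact line searches, converges R-linearly when the solution is a vertex of the constraint set. We treat solutions which need not be vertices. The problems are smooth and convex, with a unique solution, a strictly feasible point, and a second order sufficient condition holding for every multiplier. With tolerance exponent one and any normalization set, the unmodified procedure converges R-linearly whenever the active constraints are affine, however degenerate they are. For curved constraints the same holds if the Hessians of the normalized Lagrangians are proportional and their tangential curvature is less than twice that of the cost. Examples with the cube as normalization set show that neither the factor two nor the exponent one can be increased; in both cases the error behaves like $\exp(-\Theta(\sqrt i))$. Finally, one additional tolerance test makes the cost converge Q-linearly on the whole class of problems.

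## 1. INTRODUCTION

Zoutendijk's procedure 1 [10] computes a feasible direction from the gradients of the cost and of the $\varepsilon$-active constraints. It reduces $\varepsilon$ whenever the best available slope is smaller in magnitude than $\varepsilon^q$. With a polyhedral normalization set, the direction is found by linear programming. Pironneau and Polak [6, Theorem 3.24] showed that for $q=1$ the cost converges R-linearly under a hypothesis which holds at a nondegenerate vertex. That hypothesis already fails for a strictly convex quadratic minimized over a half-plane, when the solution is on the boundary.

The other linear rates in [6] concern methods whose direction finding problem contains a quadratic term and the values of the constraints. Later work on rates has mostly followed that line; see Polak and He [8] and, for a recent complexity bound, Li and Milz [5]. Chaney [1], [2] carried the rate theorems of Pironneau and Polak over to classes of nonconvex problems defined in part by second order conditions. We know of no linear rate for procedure 1 with exact line searches on constrained problems without a hypothesis of vertex type.

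We prove three results, all for convex problems satisfying assumptions (2.2) below.

1. For $q=1$, the unmodified procedure converges R-linearly under a condition on the Hessians of the Lagrangians (Theorem 3.6). The condition is vacuous under the vertex hypothesis. It also holds whenever the active constraints are affine, with no need for linear independence or strict complementarity.

2. Some such condition is needed. Linear convergence can fail on a nondegenerate, strongly convex problem in three variables as soon as the curvature ratio in the condition exceeds two. For $q>1$ it can fail even with affine constraints (Theorem 4.2).

3. If a second tolerance $\varepsilon^2$ is tried before $\varepsilon$ is reduced, then the cost converges Q-linearly under (2.2) alone (Theorem 5.2).

The difficulty away from a vertex is that the cost error can be of order $\varepsilon$ while a step removes only an amount of order $\varepsilon^2$. We show that such steps nevertheless shorten the distance to the solution, measured with the Hessian of the Lagrangian, by an amount of order $\varepsilon$. The treatment of the remaining steps is due to [6]. Lemma 2.10 is a version of the error bounds of Facchinei, Fischer and Kanzow [3] and Hager and Gowda [4].

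## 2. PRELIMINARIES

The problem to be solved is

2.1 $\qquad \min\{f^0(z)\mid f^j(z)\le 0,\ j=1,\dots,m\},\qquad z\in\mathbb R^n .$

Given a solution $\hat z$, we write
$$x=z-\hat z,\qquad \Delta(z)=f^0(z)-f^0(\hat z),\qquad J=\{j\ge1\mid f^j(\hat z)=0\},\qquad Q^j=\nabla^2f^j(\hat z).$$
For $I\subset\{1,\dots,m\}$, let $U_I$ be the set of vectors $u=(u^0,\dots,u^m)\ge0$ which have sum one and vanish outside $I\cup\{0\}$. The multiplier set, the Hessians of the normalized Lagrangians and the critical cone are
$$\Lambda=\Big\{u\in U_J\ \Big|\ \sum_j u^j\nabla f^j(\hat z)=0\Big\},\qquad H(u)=\sum_j u^jQ^j,$$
$$K=\{d\mid\langle\nabla f^j(\hat z),d\rangle\le0,\ j\in J\cup\{0\}\}.$$

**2.2 Assumptions**

(i) Problem (2.1) has exactly one solution $\hat z$.

(ii) Every $f^j$ is convex and of class $C^2$.

(iii) Some $\bar z$ satisfies $f^j(\bar z)<0$ for $j=1,\dots,m$.

(iv) $\langle d,H(u)d\rangle>0$ for all $u\in\Lambda$ and all nonzero $d\in K$. ¤

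By (i)–(iii), $\Lambda$ is nonempty and compact, and $u^0>0$ on $\Lambda$. Hence (iv) is weaker than the positive definiteness of $Q^0$ postulated in [6, (2.2)]. It allows, for instance, a linear cost.

Let $S$ be a compact convex set which contains the ball of radius $r>0$ about the origin and lies in the ball of radius $R$. Put $I(z,\varepsilon)=\{j\ge1\mid f^j(z)\ge-\varepsilon\}$ and

2.3 $\qquad\displaystyle \chi_I(z)=-\min_{h\in S}\ \max_{j\in I\cup\{0\}}\langle\nabla f^j(z),h\rangle .$

The minimax theorem [9] gives

2.4 $\qquad\displaystyle \chi_I(z)=\min_{u\in U_I}\ \max_{h\in S}\Big\langle-\sum_j u^j\nabla f^j(z),h\Big\rangle .$

The inner maximum lies between $r$ and $R$ times $\|\sum_j u^j\nabla f^j(z)\|$.

**2.5 Algorithm** (Zoutendijk's procedure 1, as formulated in [6])

*Step 0:* Choose $\bar\varepsilon>0$, $\beta\in(0,1)$, $q\ge1$ and a feasible $z_0$. Put $i=0$, $\varepsilon=\bar\varepsilon$.

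*Step 1:* If $\chi_{I(z_i,0)}(z_i)=0$, stop.

*Step 2:* Put $I=I(z_i,\varepsilon)$, and let $h$ be any minimizer in (2.3) at $z_i$.

*Step 3:* If $\chi_I(z_i)\ge\varepsilon^q$, go to Step 4. Otherwise replace $\varepsilon$ by $\beta\varepsilon$ and return to Step 2.

*Step 4:* Let $z_{i+1}$ minimize $f^0$ among the feasible points $z_i+th$, $t\ge0$. Put $\varepsilon_i=\varepsilon$, increase $i$ by one and return to Step 1. ¤

The algorithm stops only at $\hat z$. At any other point the loop in Steps 2 and 3 is finite, since $I(z_i,\varepsilon)=I(z_i,0)$ for small $\varepsilon$. We therefore consider only infinite sequences.

We assume (2.2)(i)–(iii) throughout and say when (iv) is used. The iterates lie in the set $\Omega$ of feasible points with $f^0(z)\le f^0(z_0)$, which is compact by (i) and (ii). On $\Omega$, $\Delta(z)\to0$ implies $z\to\hat z$. The letters $c$ and $C$ denote positive constants, independent of the iteration, which may change from line to line.

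By a *step from $z$ with tolerance $\varepsilon$* we mean Steps 2 and 4 applied at $z$. Its result is written $z_+=z+th$, and $x_+=z_+-\hat z$.

**2.6 Lemma:** Let $z\in\Omega$, $\varepsilon>0$ and $\chi=\chi_{I(z,\varepsilon)}(z)>0$. A step from $z$ with tolerance $\varepsilon$ satisfies

2.7 $\qquad \Delta(z)-\Delta(z_+)\ge c\,\chi\min\{\varepsilon,\chi\}.$

*Proof:* Let $L,M>0$ bound the gradients and Hessians of all $f^j$ on $\Omega+S$, and put $\tau=\min\{1,\varepsilon/(LR),\chi/(MR^2)\}$. For a constraint $j\notin I(z,\varepsilon)$ we have $f^j(z+\tau h)\le-\varepsilon+\tau LR\le0$. For $j\in I(z,\varepsilon)\cup\{0\}$,
$$f^j(z+\tau h)\le f^j(z)-\tau\chi+\tfrac12\tau^2MR^2\le f^j(z)-\tfrac12\tau\chi .$$
Thus $z+\tau h$ is feasible and lowers the cost by at least $\tau\chi/2$. Since $\chi\le LR$, we have $\tau\ge c\min\{\varepsilon,\chi\}$. ¤

**2.8 Lemma:** If $z\in\Omega$, $\varepsilon$ is small enough and $\chi_{I(z,\varepsilon)}(z)<\varepsilon$, then $\Delta(z)\le C\varepsilon$. Moreover, in algorithm (2.5), $\varepsilon_i\to0$ and $z_i\to\hat z$.

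*Proof:* By (2.4), there is a $u\in U_{I(z,\varepsilon)}$ for which $p=\sum_j u^j\nabla f^j(z)$ has norm at most $\varepsilon/r$. For $w=\bar z$ and for $w=\hat z$, convexity gives
$$u^0[f^0(z)-f^0(w)]-\sum_{j\ge1}u^jf^j(w)\le-\sum_{j\ge1}u^jf^j(z)+\langle p,z-w\rangle\le C\varepsilon .$$
The choice $w=\bar z$ yields $c(1-u^0)\le C\varepsilon+Cu^0$, so $u^0$ is bounded away from zero for small $\varepsilon$. The choice $w=\hat z$ then yields $\Delta(z)\le C\varepsilon$.

If $\varepsilon_i$ did not tend to zero, each iteration would lower the cost by a fixed amount, by (2.7). Hence arbitrarily small tolerances are rejected in Step 3. The first assertion and the monotonicity of the cost give $\Delta(z_i)\to0$. ¤

The convergence statement is classical [7], [10].

For $z$ near $\hat z$ and small $\varepsilon$ we have $I(z,\varepsilon)\subset J$. Call a set $I\subset J$ *critical* if $U_I\cap\Lambda\ne\emptyset$.

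**2.9 Lemma:** There is an $\eta>0$ such that, for $z$ near $\hat z$ and $I\subset J$, we have $\chi_I(z)\ge\eta$ if $I$ is not critical, and $\chi_I(z)\le C\|x\|$ if $I$ is critical.

*Proof:* By (2.4), $\chi_I(\hat z)=0$ exactly when $I$ is critical. The finitely many functions $\chi_I$ are Lipschitz near $\hat z$. ¤

**2.10 Lemma:** Suppose that (2.2)(iv) holds. If $z$ is feasible and near $\hat z$, $\varepsilon$ is small enough and $\chi_{I(z,\varepsilon)}(z)<\varepsilon$, then $\|x\|\le C\varepsilon$.

*Proof:* Otherwise there are feasible points $z_k\to\hat z$ and tolerances $\varepsilon_k=o(\|x_k\|)$ for which the inequality on $\chi$ holds. Passing to a subsequence, we may suppose that $I(z_k,\varepsilon_k)=I\subset J$ is fixed and that $x_k/\|x_k\|\to d$. We may also choose $u_k\in U_I$ with $u_k\to u$ and
$$\Big\|\sum_ju_k^j\nabla f^j(z_k)\Big\|\le\varepsilon_k/r .$$
Then $u\in\Lambda$.

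Feasibility gives $\langle\nabla f^j(\hat z),d\rangle\le0$ for $j\in J$. Equality holds for $j\in I$, because $|f^j(z_k)|\le\varepsilon_k$. Since $u^0>0$, it follows that $\langle\nabla f^0(\hat z),d\rangle=0$. Thus $d\in K$, and
$$o(\|x_k\|)=\sum_ju_k^j\langle\nabla f^j(z_k)-\nabla f^j(\hat z),d\rangle=\|x_k\|\big(\langle d,H(u)d\rangle+o(1)\big).$$
This contradicts (iv). ¤

**2.11 Lemma:** Suppose that (2.2)(iv) holds. Let $\bar u\in\Lambda$ and $G=H(\bar u)$, and define the seminorm $\|x\|_G=\langle x,Gx\rangle^{1/2}$. For feasible $z$ near $\hat z$,
$$\|x\|\le C\big(\|x\|_G+\Delta(z)\big),\qquad \|x\|^2\le C\Delta(z).$$

*Proof:* If the first inequality failed along feasible points $z_k\to\hat z$, a cluster point $d$ of $x_k/\|x_k\|$ would lie in $K$ and satisfy $\langle d,Gd\rangle=0$. This is excluded by (iv). Next, Taylor's formula gives
$$\tfrac12\|x\|_G^2=\sum_j\bar u^j[f^j(z)-f^j(\hat z)]+o(\|x\|^2)\le\Delta(z)+o(\|x\|^2).$$
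Substituting this into the square of the first inequality proves the second. ¤

## 3. THE ZOUTENDIJK PROCEDURE 1

In this section $q=1$ and $S$ is arbitrary. Call a critical set $I$ *unstable* if $\chi_I(z)>0$ at feasible points $z$ arbitrarily close to $\hat z$. The vertex hypothesis [6, (3.1)] requires that the origin, if it lies in the convex hull of $\{\nabla f^j(\hat z)\}_{j\in I\cup\{0\}}$, remain in that hull at nearby feasible points. It therefore excludes unstable sets. We shall admit them.

For $u\in\Lambda$, let
$$T(u)=\{d\mid\langle\nabla f^j(\hat z),d\rangle=0\text{ whenever }u^j>0\}.$$

**3.1 Assumption:** There are $\bar u\in\Lambda$ and $\theta\in(0,2)$ such that, for every unstable set $I$, some $u\in U_I\cap\Lambda$ satisfies

(a) $H(u)=\alpha H(\bar u)$ for some $\alpha>0$;

(b) $\langle d,H(u)d\rangle\le\theta\langle d,Q^0d\rangle$ for all $d\in T(u)$. ¤

We put $G=H(\bar u)$ and examine the two kinds of step in turn.

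**3.2 Lemma:** Let $z\in\Omega$, let $\Delta(z)$ and $\varepsilon$ be small enough, and suppose that $I(z,\varepsilon)$ is not critical. Then a step from $z$ with tolerance $\varepsilon$ satisfies
$$\Delta(z)-\Delta(z_+)\ge c\varepsilon,\qquad\|z_+-z\|\le C\,[\Delta(z)-\Delta(z_+)].$$

*Proof:* The first inequality follows from Lemmas 2.6 and 2.9. Since $\Delta(z_+)\le\Delta(z)$, the whole segment $[z,z_+]$ is close to $\hat z$. The derivative of $f^0$ in the direction $h$ is therefore at most $-\eta/2$ on this segment. Hence $\Delta(z)-\Delta(z_+)\ge t\eta/2$, while $\|z_+-z\|\le tR$. ¤

**3.3 Lemma:** Suppose that (2.2) and (3.1) hold. For every $B>0$ there is a $c_B>0$ with the following property for all sufficiently small $\varepsilon$. Let $z\in\Omega$ satisfy $\|x\|\le B\varepsilon$ and $\Delta(z)\le B\varepsilon$. Suppose that $I=I(z,\varepsilon)$ is critical and $\chi_I(z)\ge\varepsilon$. Then a step from $z$ with tolerance $\varepsilon$ satisfies
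$$\|x_+\|_G\le\|x\|_G-c_B\varepsilon .$$

*Proof:* All order symbols refer to $\varepsilon\to0$ and are uniform for fixed $B$. Put $\chi=\chi_I(z)$. By Lemma 2.9, $\varepsilon\le\chi=O(\varepsilon)$. Since $\chi>0$ and $z$ is close to $\hat z$, the set $I$ is unstable. Fix $u$ and $\alpha$ as in (3.1); only finitely many sets $I$ are involved. Also, $h$ lies on the boundary of $S$, since otherwise a longer multiple of it would improve (2.3). Thus $r\le\|h\|\le R$.

We first show that $\langle\nabla f^0(z),h\rangle=-\chi$. Let $v$ attain the minimum in (2.4). Then $\sum_jv^j\nabla f^j(z)=O(\varepsilon)$, so $v$ is close to $\Lambda$ and $v^0>0$. The saddle point property gives $\sum_jv^j\langle\nabla f^j(z),h\rangle=-\chi$. Each of the inner products with $j\in I\cup\{0\}$ is at most $-\chi$, and the claim follows.

Because $z_+$ minimizes $f^0$ on $[z,z_+]$, the derivative of $f^0$ in the direction $h$ is nonpositive at $z_+$. The segment tends to $\hat z$, so

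3.4 $\qquad t\langle h,Q^0h\rangle\le\chi+o(t).$

Next consider the numbers $\langle\nabla f^j(\hat z),h\rangle$ with $u^j>0$. Each is bounded above by $O(\varepsilon)$, and their average with the weights $u^j$ is zero. Hence each is $O(\varepsilon)$, and $h$ is within $O(\varepsilon)$ of $T(u)$. By (3.1)(b),
$$\langle h,H(u)h\rangle\le\theta\langle h,Q^0h\rangle+o(1).$$
Since $\sum_ju^j\nabla f^j(\hat z)=0$, we also have
$$\langle H(u)x,h\rangle=\sum_ju^j\langle\nabla f^j(z),h\rangle+o(\varepsilon)\le-\chi+o(\varepsilon).$$
Combining these two estimates with (3.4) and (3.1)(a), we obtain

3.5 $\qquad\alpha\big(\|x_+\|_G^2-\|x\|_G^2\big)=2t\langle H(u)x,h\rangle+t^2\langle h,H(u)h\rangle\le-(2-\theta)t\chi+o(t\varepsilon+t^2).$

It remains to bound $t$. By (3.5), $\|x_+\|_G\le\|x\|_G+o(\varepsilon+t)$. As $\Delta(z_+)\le B\varepsilon$, Lemma 2.11 gives $\|x_+\|\le O(\varepsilon)+o(t)$. From $tr\le\|x\|+\|x_+\|$ we conclude that $t=O(\varepsilon)$. In the other direction, (2.7) and convexity give
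$$c\chi\varepsilon\le\Delta(z)-\Delta(z_+)\le t\chi,$$
so $t\ge c\varepsilon$.

For small $\varepsilon$, the right side of (3.5) is therefore at most $-c\varepsilon^2$. Dividing by $\alpha(\|x\|_G+\|x_+\|_G)=O(\varepsilon)$ completes the proof. ¤

**3.6 Theorem:** Suppose that (2.2) and (3.1) hold. Let $\{z_i\}$ be an infinite sequence constructed by algorithm (2.5) with $q=1$, any normalization set, and any choice of minimizers in Step 2. Then there is an integer $N$ such that $\varepsilon_{i+N}\le\beta\varepsilon_i$ for all large $i$, and
$$f^0(z_i)-f^0(\hat z)+\|z_i-\hat z\|\le C\beta^{i/N}\qquad\text{for all }i\ge0 .$$
If there are no unstable sets, the bound on the cost holds without (2.2)(iv).

*Proof:* Define
$$\Psi(z)=\|x\|_G+A\,\Delta(z),$$
where $A\ge1$ is a constant. The second inequality of Lemma 3.2 allows us to fix $A$ so large that each step covered by that lemma lowers $\Psi$ by at least $\Delta(z)-\Delta(z_+)$, hence by at least $c\varepsilon$.

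Call a maximal run of iterations with the same value $\varepsilon_i=\varepsilon$ a *phase*. By Lemma 2.8, we need only consider phases in which $\varepsilon$ and $\Delta$ are small. At the first point $z$ of such a phase, the tolerance $\varepsilon/\beta$ was rejected. Lemmas 2.8 and 2.10 then give $\Psi(z)\le B_0\varepsilon$, with $B_0$ independent of the phase.

By Lemma 2.11, there is a $B$, also independent of the phase, such that $\Psi(z)\le B_0\varepsilon$ implies $\|x\|\le B\varepsilon$ and $\Delta(z)\le B\varepsilon$. At such a point, Lemma 3.2 applies if $I(z,\varepsilon)$ is not critical, and Lemma 3.3 applies if it is critical. In either case $\Psi$ falls by at least $c_1\varepsilon$, for a fixed $c_1>0$.

By induction, $\Psi\le B_0\varepsilon$ throughout the phase. Since $\Psi\ge0$, the phase has at most $N=\lceil B_0/c_1\rceil$ iterations. Thus $\varepsilon_{i+N}\le\beta\varepsilon_i$ and $\Delta(z_i)+\|z_i-\hat z\|\le2B\varepsilon_i$ for large $i$. This proves the estimate.

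If there are no unstable sets, no critical set is accepted in Step 3 near $\hat z$. The argument then applies with $\Psi=\Delta$ and uses only Lemmas 2.8 and 3.2. ¤

The last assertion recovers the R-linear convergence established in [6, Theorem 3.24]. The following cases go beyond it.

**3.7 Corollary:** Suppose that (2.2) holds and $q=1$. Then the iterates and the costs in algorithm (2.5) converge R-linearly in each of these cases.

(a) The constraints active at $\hat z$ are affine.

(b) $\Lambda=\{u\}$, and $\langle d,H(u)d\rangle<2\langle d,Q^0d\rangle$ for all nonzero $d\in T(u)$.

In particular, convergence is R-linear on every linear or convex quadratic program with a unique solution and a strictly feasible point.

*Proof:* In case (a), $H(u)=u^0Q^0$ for every $u\in\Lambda$, so (3.1) holds with $\theta=1$. In case (b), take $\bar u=u$ and obtain $\theta<2$ by compactness of the unit sphere.

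For a linear or quadratic program, suppose that $d\in K$ is nonzero and $\langle d,Q^0d\rangle=0$. Then $\hat z+\tau d$ is a second solution for small $\tau>0$. Hence uniqueness implies (2.2)(iv). ¤

## 4. FAILURE OF LINEAR CONVERGENCE

We now show that neither the bound $2$ in (3.1) nor the exponent $q=1$ can be increased. Fix any $\beta\in(0,1)$ and $\bar\varepsilon>0$, and let $S=[-1,1]^3$. Put
$$b=\beta/2,\qquad\kappa=3/\beta,\qquad\omega=b/\kappa,\qquad\gamma=1/(1+\kappa)<\beta/3 .$$
For $z=(\xi,y_1,y_2)$ and a parameter $a\ge0$, consider

4.1 $\qquad f^0(z)=\omega(y_1+y_2)+\tfrac12\|z\|^2,\qquad f^1(z)=-by_1+\tfrac12a\xi^2,\qquad f^2(z)=-by_2 .$

The solution is $\hat z=0$, and $Q^0$ is the identity. The two constraint gradients are independent, and the only multiplier is $u=(\kappa,1,1)/(\kappa+2)$, which is strictly positive. The space $T(u)$ is the $\xi$-axis, and on it $H(u)=\rho\,Q^0$, where
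$$\rho=\frac{\kappa+a}{\kappa+2}.$$
Every value $\rho>2$ is obtained from some $a$, and then $a>\max\{2,\rho\}$.

**4.2 Theorem:** Apply algorithm (2.5) to (4.1), and suppose that either

(A) $a=0$ and $q>1$, or

(B) $\rho>2$ and $q=1$.

Then there are feasible starting points arbitrarily close to $\hat z$ from which the algorithm constructs a sequence with
$$e^{-C\sqrt i}\le f^0(z_i)-f^0(\hat z)\le e^{-c\sqrt i}\qquad\text{for all large }i .$$
If $\xi=0$ ever occurs at a step, the first component of $h$, which is then undetermined, is taken to be $\pm1$.

*Proof:* Write $s_j=-f^j(z)$ for the slacks. We first compute the two kinds of step which will occur. Here $o(1)$ refers to $z\to0$.

*Steps with $I=\{1,2\}$.* Take weights proportional to $(b,\ \omega+y_1,\ \omega+y_2)$. The corresponding convex combination of the three gradients is $((\rho+o(1))\xi,\,0,\,0)$. It follows that $\chi=(\rho+o(1))|\xi|$, and that for $\xi\ne0$ the minimizer in (2.3) is
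$$h=\big(-\operatorname{sgn}\xi,\ (\chi-a|\xi|)/b,\ \chi/b\big).$$
Indeed, this $h$ lies in $S$ and gives all three functions the slope $-\chi$. The step length is $t=\chi/\|h\|^2=(1+o(1))\chi$, unless the first constraint stops the search earlier. In either event,

4.3 $\qquad|\xi_+|=\big||\xi|-t\big|,\qquad s_{1+}=s_1+t\chi-\tfrac12at^2,\qquad s_{2+}=s_2+t\chi,\qquad \Delta(z)-\Delta(z_+)\ge\tfrac12t\chi .$

*Steps with $I=\{j\}$, where the other constraint $k$ is affine and has slack $s$.* Weights proportional to $(b,\ \omega+y_j)$ cancel the $y_j$-component of the gradients. The minimizer has $\xi$-component $-\operatorname{sgn}\xi$, $y_k$-component $-1$ and $y_j$-component $\gamma+o(1)$. Thus $\chi=b\gamma+o(1)$. Since $\varepsilon<s$ is small, Step 3 never rejects such a set. The search ends on constraint $k$, and

4.4 $\qquad t=s/b,\qquad|\xi_+|=\big||\xi|-t\big|,\qquad s_{k+}=0,\qquad s_{j+}=s_j+(\gamma+o(1))s .$

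Say that an iteration begins in a *state of size $\sigma$* if the following hold:

- $(s_1,s_2)=(\sigma,0)$, or, in case (A), possibly $(0,\sigma)$;
- $3\sigma/\beta\le|\xi|\le2\sigma/(b\gamma)$;
- the inherited tolerance is at least $2\sigma$.

For every small $\sigma$ we can start in such a state. In it, $\Delta=\sigma/\kappa+O(\sigma^2)$, so all later iterates satisfy $\|z\|=O(\sqrt\sigma)$. From now on, order symbols refer to $\sigma\to0$.

We claim that, from a state of size $\sigma$, the algorithm takes $\Theta(\log(1/\sigma))$ steps with $I=\{1,2\}$ and then accepts a set consisting of one constraint. We claim further that the omitted constraint is affine (it is the second one in case (B)), and that its slack $s$, the other slack $s'$ and the accepted tolerance satisfy

4.5 $\qquad c\sigma\le s\le2\sigma,\qquad s'=O(\sigma^2),\qquad|\xi|\le s/\beta,\qquad\varepsilon\ge(\beta-o(1))s .$

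*Case (A).* Here $0<\rho<1$. By (4.3), each step with $I=\{1,2\}$ multiplies $|\xi|$ by $1-\rho+o(1)$, and all these steps together add $O(\sigma^2)$ to each slack. A tolerance is rejected only when it is at least the larger slack. Hence $\varepsilon\ge\beta\sigma$ throughout, and the constraint with the smaller slack stays in $I$.

A step with $I=\{1,2\}$ requires $\chi\ge\varepsilon^q\ge\sigma^q$, so there are $O(\log(1/\sigma))$ such steps. When they end, $\varepsilon<s=\sigma+O(\sigma^2)$, so the tolerance has been reduced. At its last reduction we had $\chi<(\varepsilon/\beta)^q=O(\sigma^q)$. Consequently $|\xi|=O(\sigma^q)$ at the end. Since $q>1$, reaching this size takes at least $c\log(1/\sigma)$ steps. This proves the claim in case (A).

*Case (B).* During the steps with $I=\{1,2\}$, (4.3) shows that $s_2$ is at most twice the total decrease in cost. Thus $s_2\le2\sigma/\kappa+O(\sigma^2)\le\sigma$.

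Until the first constraint stops a search, each step multiplies $|\xi|$ by $\rho-1+o(1)>1$ and lowers $s_1$ by $(a/2-1+o(1))\chi^2$. During this stage $\chi\ge2\sigma/\beta$. Only tolerances exceeding $\chi$ are rejected, so $\varepsilon\ge2\sigma$ and both constraints remain in $I$.

Since $\chi$ grows geometrically and $s_1\ge0$, some search is eventually stopped by the first constraint. Let $\chi_*$ be the value of $\chi$ at the first such step. The slack $s_1$ then remaining is $O(\chi_*^2)$, and so is the slack consumed by the earlier steps. Hence $\chi_*^2\ge c\sigma$. We also have $\chi_*^2=O(\sigma)$. This stage therefore has $\Theta(\log(1/\sigma))$ steps, and its last uninterrupted step makes $s_2\ge c\sigma$.

After the interrupted step, $s_1=0$. Each further step with $I=\{1,2\}$ has $t=2\chi/a$, keeps $s_1=0$, and multiplies $|\xi|$ by $|1-2\rho/a|+o(1)$, a factor bounded away from one. Such a step requires $\chi\ge\varepsilon\ge s_2\ge c\sigma$, so there are $O(\log(1/\sigma))$ of them.

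They end with $I=\{1\}$ and $\varepsilon<s=s_2\le\sigma$. The tolerance has therefore been reduced during this second stage. At its last reduction,
$$\chi<\varepsilon/\beta<s/\beta,\qquad s_2\le\varepsilon/\beta .$$
From that moment on, $|\xi|\le s/\beta$, and $s_2$ grows by only $O(\sigma^2)$. This gives (4.5) and proves the claim in case (B).

The next step is described by (4.4), with $t=2s/\beta$. By (4.5), it makes one slack zero and the other equal to
$$\sigma'=(\gamma+o(1))s\le\beta s/3,$$
and it gives $s/\beta\le|\xi_+|\le s/b$. Therefore $3\sigma'/\beta\le|\xi_+|\le2\sigma'/(b\gamma)$ and $\varepsilon\ge2\sigma'$. We have reached a state of size $\sigma'$, with $c\sigma\le\sigma'\le2\sigma/3$.

The cycle thus repeats indefinitely, with sizes $\sigma_k$ satisfying $\log(1/\sigma_k)=\Theta(k)$. Cycle $k$ has $\Theta(k)$ iterations, during which $\Delta=\Theta(\sigma_k)$. An iteration $i$ in cycle $k$ has $i=\Theta(k^2)$, and the theorem follows. ¤

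Case (B) shows that the vertex hypothesis of [6] cannot simply be deleted, even for a strongly convex cost and a nondegenerate solution. Case (A) shows that, among the exponents $q\ge1$, only $q=1$ gives Corollary 3.7(a) for all normalization sets.

## 5. A PROCEDURE WITH TWO TOLERANCES

In both examples, a slack of order $\varepsilon$ accounts for a fixed part of the cost error, but the direction finding problem treats its constraint as active. A second, narrower tolerance detects this situation.

**5.1 Algorithm**

Proceed as in (2.5), with Step 3 replaced by the following.

*Step 3a:* If $\chi_{I(z_i,\varepsilon)}(z_i)\ge\varepsilon$, go to Step 4.

*Step 3b:* Solve (2.3) at $z_i$ with $I=I(z_i,\varepsilon^2)$. If $\chi_I(z_i)\ge\sqrt\varepsilon$, go to Step 4 with this new minimizer $h$, leaving $\varepsilon$ unchanged.

*Step 3c:* Replace $\varepsilon$ by $\beta\varepsilon$ and return to Step 2. ¤

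The extra subproblem is solved only when the original test fails. It is a linear program whenever $S$ is a polytope.

**5.2 Theorem:** Suppose that (2.2) holds, and let $\{z_i\}$ be an infinite sequence constructed by algorithm (5.1) with any normalization set. Then there is a $\nu\in(0,1)$ such that
$$f^0(z_{i+1})-f^0(\hat z)\le\nu\,[f^0(z_i)-f^0(\hat z)]\qquad\text{for all large }i,$$
and $\|z_i-\hat z\|\le C\nu^{i/2}$.

*Proof:* If $\varepsilon_i$ were bounded away from zero, (2.7) would give a fixed decrease in cost at each iteration. Every reduction of $\varepsilon$ follows a failure in Step 3a. Hence, as in Lemma 2.8, $\varepsilon_i\to0$ and $z_i\to\hat z$. We consider only large $i$.

We first show that every step satisfies

5.3 $\qquad\Delta(z_i)-\Delta(z_{i+1})\ge c\,\varepsilon_i^2 .$

For a step accepted in Step 3a, this is (2.7). For a step accepted in Step 3b, the test in Step 3a has failed, so $\|z_i-\hat z\|\le C\varepsilon_i$ by Lemma 2.10. By Lemma 2.9, every critical set $I$ then has $\chi_I(z_i)\le C\varepsilon_i<\sqrt{\varepsilon_i}$. Thus $I(z_i,\varepsilon_i^2)$ is not critical, and its value of $\chi$ is at least $\eta$. Now (2.7), applied with tolerance $\varepsilon_i^2$, gives (5.3).

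Next suppose that Step 3c is reached at a point $z$ with a small tolerance $\varepsilon$. Again $\|x\|\le C\varepsilon$. Moreover $\chi_{I(z,\varepsilon^2)}(z)<\sqrt\varepsilon<\eta$, so $I(z,\varepsilon^2)$ is critical. Choose $u\in\Lambda\cap U_{I(z,\varepsilon^2)}$. The function $\sum_ju^jf^j$ is stationary at $\hat z$, and hence
$$u^0\Delta(z)=\sum_{j\ge0}u^j[f^j(z)-f^j(\hat z)]-\sum_{j\ge1}u^jf^j(z)\le C\|x\|^2+\varepsilon^2\le C\varepsilon^2 .$$
Since $u^0$ is bounded away from zero on $\Lambda$, we obtain $\Delta(z)\le C\varepsilon^2$.

Apply this to the last reduction made at or before iteration $i$, at which $\varepsilon=\varepsilon_i/\beta$. The cost is monotone, so $\Delta(z_i)\le C\varepsilon_i^2$. Together with (5.3), this proves the first assertion. The second follows from Lemma 2.11. ¤

## 6. CONCLUSION

Under assumptions (2.2), the linear rate of procedure 1 with $q=1$ does not depend on the solution being a vertex. With affine constraints it needs nothing further. With curved constraints it can be lost, because a search which minimizes the cost may pass so far beyond the minimum of the Lagrangian that the iterates move away from the solution. Assumption (3.1) prevents this, and its constant $2$ cannot be increased. Algorithm (5.1) dispenses with that assumption. It attains a linear rate on the class of problems for which [6] introduced quadratic programming directions, while keeping Zoutendijk's direction finding problem.

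Some questions remain. Our convergence ratios are not explicit, unlike the one in [6] for a vertex. We have not settled the borderline value $\theta=2$, nor whether the proportionality condition (3.1)(a) can be dropped. The counterexamples are proved only for the cube.
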